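# Halfspace Learning, Additive Updates, and the Tightness of Baum's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that Baum's bound for the perceptron algorithm in the nonmalicious distribution model is tight. For every dimension $n\ge3$ and all sufficiently small $\epsilon$ and $\delta$, we give a distribution under which the perceptron needs

$$\Omega\left(\frac{n}{\epsilon^3\delta^2}\right)$$

examples to learn a uniformly random halfspace to accuracy $\epsilon$ with probability $1-\delta$. When $n$ exceeds a large constant times $\log^3\frac1{\epsilon\delta}$, the same bound holds for the iterates of every rule that starts at zero and adds one fresh signed example at a time, with a nonnegative step that is a nonincreasing, doubling function of the margin. This covers online gradient descent on the hinge and logistic losses with arbitrary adaptive learning rates, even if they are chosen with knowledge of the target. Thus the advantage that Long obtained by linear programming cannot be recovered by tuning the perceptron.

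**Keywords:** Computational learning theory, perceptron, stochastic gradient descent, lower bounds.

## 1 Introduction

Two old ways of learning a halfspace are to solve a linear program and to add misclassified examples to a weight vector. In this paper, we determine how well the second can do in Baum's *nonmalicious distribution (NMD) model* [2].

In this model an adversary fixes a distribution $D$ on examples in $\mathbb R^n$. The normal vector of the target halfspace is then drawn uniformly from the unit sphere, independently of $D$. The learner sees labeled examples from $D$ and must reach error at most $\epsilon$ with probability at least $1-\delta$. This probability includes the choice of the target.

For $\delta=\epsilon$, Baum's bound on the running time of the perceptron algorithm [13] is $O(n^2/\epsilon^5)$. Long [9] used Vaidya's linear programming algorithm [16] to obtain

$$O\left(\frac{n^2}{\epsilon}\log^2\frac n\epsilon+n^{3.38}\log\frac n\epsilon\right).$$

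This is a comparison between two upper bounds, and it leaves open whether the perceptron is actually slower. It also suggests a way to improve Long's theorem. The term $n^{3.38}\log(n/\epsilon)$ pays for Vaidya's matrix computations, and one could try to remove it by feeding random counterexamples, as in [8], to a well-chosen linear-time update. Under the uniform distribution this works: the modified perceptron of Dasgupta, Kalai and Monteleoni [5] needs only $n/\epsilon$ examples, up to logarithmic factors.

We show that no update of this kind improves on Baum's bound in the NMD model. An *additive rule* starts from $u=0$. In each round it chooses a step function $\phi\ge0$, receives a fresh example $(x,y)$, sets

$$u\leftarrow u+\phi(y\,u\cdot x)\,y\,x,$$

and may then rescale $u$. We require that $\phi$ be nonincreasing and that $\phi(2\mu)\le K\phi(\mu)$ for $\mu\le0$, where $K$ is a constant. The function may change in every round, and its choice may depend on the past, on $D$, and on the target. For all sufficiently small $\epsilon$ and $\delta$, we prove the following.

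* If $n\ge C\log^3\frac1{\epsilon\delta}$ for a constant $C=C(K)$, every additive rule needs $\Omega(n/(\epsilon^3\delta^2))$ examples before any of its weight vectors has error at most $\epsilon$ (Theorem 8).
* For the ordinary perceptron this holds for every $n\ge3$, even if its weight vectors are averaged, and $\Omega(n/(\epsilon^2\delta^2))$ updates are needed (Theorem 9).

The perceptron attains both bounds (Lemma 2). So, for $n$ in the range of Theorem 8, it is optimal among additive rules up to a constant factor. With $\delta=\epsilon$ and one inner product per round, its worst-case time to reach an accurate vector is $\Theta(n^2/\epsilon^5)$. When $n$ and $1/\epsilon$ are of the same order, this is $\Theta(n^7)$, against Long's $O(n^{3.38}\log n)$.

The closest earlier result that we know is the bound of $\Omega(1/\epsilon^2)$ updates for the ordinary perceptron under the uniform distribution [5]. Its proof observes that a step of fixed length spoils an accurate vector unless that vector is long, and we use a version of this idea. That bound has no factor of $n$ or $1/\delta$, and the same paper circumvents it by changing the step function. The lower bounds of Minsky and Papert [10] and Servedio [14] use specially constructed targets. Recent lower bounds for large-step logistic gradient descent [4] and the multiclass perceptron [6] also choose the labels adversarially. Counting examples information-theoretically cannot give our result, since Long's algorithm succeeds with far fewer.

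Our theorems concern one fresh example per step, the setting of Baum's bound. They do not cover momentum, mini-batches, repeated passes over a stored sample, or preconditioning. They also exclude the exponential loss, whose step function is not doubling.

The hard distribution is a single Gaussian cloud of radius about $\delta$, projected onto the sphere. Half of its coordinates are narrower than the others by a factor of about $\epsilon$. With probability of order $\delta$, the target passes through the cloud. To give the narrow coordinates enough weight, an accurate vector must then be built mostly from examples very close to the target boundary. A rule can favor such examples only while its own boundary passes through almost the right part of the cloud. A large step moves that boundary away, and moving it back costs an equal total step, spent mostly on examples that are not close. The useful steps must therefore be small, and there must be many of them.

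## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $t_+$ for $\max(t,0)$. Examples are unit vectors. The target is $w\sim\mathcal N(0,I_n)$, whose direction is uniform, and the label of $x$ is $y=\operatorname{sign}(w\cdot x)\in\{-1,1\}$. The error of a weight vector is[^1]

$$\operatorname{er}(u)=\Pr_{x\sim D}(y\,u\cdot x\le0).$$

[^1]: The treatment of ties does not affect the lower bounds. For the distribution and targets used there, a nonzero combination of examples has ties with probability zero, and a constant classifier has error bounded away from zero.

Fix $K\ge2$. A function $\phi:\mathbb R\to[0,\infty)$ is *$K$-regular* if it is nonincreasing and $\phi(2\mu)\le K\phi(\mu)$ for all $\mu\le0$. With $p=\log_2K$, such a function satisfies

$$\phi(k\mu)\le(2k)^p\phi(\mu)\qquad\text{for all }\mu\in\mathbb R,\ k\ge1. \tag{1}$$

For $\mu\le0$ this follows by repeated doubling, and for $\mu\ge0$ by monotonicity. If $\phi$ is $K$-regular, so is $\min(\phi,\tau)$ for every $\tau>0$.

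A *$K$-additive rule* is any procedure of the form in Figure 1. All choices are assumed measurable.

> $u_0:=0$;
>
> for $t=1,2,\dots$
>
> - choose a $K$-regular $\phi_t$, using any of $w$, $D$, earlier examples and random bits;
> - draw $x_t$ from $D$, independently of everything so far, and receive its label $y_t$;
> - $\alpha_t:=\phi_t(y_t\,u_{t-1}\cdot x_t)$;
> - choose $c_t>0$ and set $u_t:=c_t(u_{t-1}+\alpha_ty_tx_t)$.

*Figure 1: A $K$-additive rule.*

The following step functions are $2$-regular for all $\eta,\theta\ge0$.

| $\phi(\mu)$ | Used by |
|---|---|
| $\eta\,\mathbf 1[\mu\le\theta]$ | perceptron, margin perceptron, hinge-loss descent, Pegasos [15] |
| $\eta\,(\theta-\mu)_+$ | relaxation [1, 11], modified perceptron [5], passive-aggressive updates [3] |
| $\eta/(1+e^{\mu})$ | logistic-loss descent |

The factor $c_t$ accounts for weight decay, normalization, and projection onto a ball about the origin. The *ordinary perceptron* has $\phi_t(\mu)=\mathbf 1[\mu\le0]$ and $c_t=1$.

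Dividing $u_t$ by $c_1\cdots c_t$ does not change its error. It replaces $\phi_t(\mu)$ by $\phi_t(c\mu)/c$, where $c=c_1\cdots c_{t-1}$, and this function is still $K$-regular. We therefore assume from now on that $c_t=1$.

Constants hidden in $O$, $\Omega$ and $\Theta$ depend only on $K$.

## 3 The analysis

We begin with three standard inequalities.

**Lemma 1** *(a) ([17]) If $(L_t)$ is a nonnegative supermartingale with $L_0=1$, then $\Pr(\sup_tL_t\ge e^\ell)\le e^{-\ell}$.*

*(b) If $G$ is standard normal and $t\ge 0$, then $\Pr(|G|\ge t)\le2e^{-t^2/2}$.*

*(c) For $z\sim\mathcal N(0,I_k)$, the quantity $(te^{1-t})^{k/2}$ bounds $\Pr(\|z\|^2\le tk)$ if $0<t<1$, and bounds $\Pr(\|z\|^2\ge tk)$ if $t>1$.*

Next is the upper bound that we will match. It is Baum's, and rests on the perceptron convergence argument [12]. We include a proof that keeps $\epsilon$ and $\delta$ separate.

**Lemma 2 ([2])** *Let $n\ge3$ and $0<\epsilon,\delta<1$, and let $D$ be any distribution on the unit sphere. With probability at least $1-\delta$, the ordinary perceptron reaches error at most $\epsilon$ within $O(n/(\epsilon^3\delta^2))$ rounds and $O(n/(\epsilon^2\delta^2))$ updates.*

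**Proof:** Normalize $w$, and let $g=\epsilon\delta/(8\sqrt n)$. For each unit vector $x$ we have $\Pr_w(|w\cdot x|\le g)\le g\sqrt n$. By Markov's inequality, with probability at least $1-\delta/2$ the target satisfies $\Pr_x(|w\cdot x|\le g)\le\epsilon/4$. Fix such a target.

Let $T=\lceil C/(\epsilon g^2)\rceil$ for a large constant $C$. In the first $T$ rounds, let $k$ be the number of updates and $k'$ the number of examples with $|w\cdot x|\le g$. Then $g(k-k')\le w\cdot u_T\le\|u_T\|\le\sqrt k$, so $k\le2k'+g^{-2}$.

Except with probability $\exp(-\Omega(\epsilon T))$, Chernoff's bound gives $k'\le\epsilon T/3$, and hence $k<5\epsilon T/6$. The probability that $k<5\epsilon T/6$ while all of $u_0,\dots,u_{T-1}$ have error above $\epsilon$ is also $\exp(-\Omega(\epsilon T))$. Since $\epsilon T\ge C/\delta^2$, these two probabilities sum to at most $\delta/2$. □

We now define the hard distribution. Put

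$$d=\left\lfloor\frac{n-1}2\right\rfloor,\qquad\kappa=5000\epsilon,\qquad r=144\delta,\qquad\rho=\frac r{\sqrt{2d}},$$

and assume $\kappa\le1/8$ and $r\le1/2$. Let $\Lambda=\operatorname{diag}(I_d,\kappa I_d)$. To sample from $D$, draw $z\sim\mathcal N(0,I_{2d})$ and set

$$\tilde x=(1,\rho\Lambda z),\qquad R=\|\tilde x\|\ge1,\qquad x=\tilde x/R.$$

If $n$ is even, the last coordinate is zero and we ignore it.

Write $w=(w_0,w',w'')$ with $w',w''\in\mathbb R^d$. Call $w$ *critical* if $|w_0|\le r/6$ and both $\|w'\|$ and $\|w''\|$ lie in $[\sqrt d/4,\,2\sqrt d]$.

**Lemma 3** *The target is critical with probability at least $2\delta$.*

**Proof:** The condition on $w_0$ has probability at least $r/8$. Each norm is too large with probability at most $1/4$, by Markov's inequality, and too small with probability at most $0.4$, by Lemma 1(c). The three conditions are independent, so all hold with probability at least $(r/8)(1/3)^2=2\delta$. □

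Until the two theorems, we fix a critical target. Let $\hat w'$ and $\hat w''$ be the unit vectors along $w'$ and $w''$. Define an acute angle $\psi$ by $\tan\psi=\kappa\|w''\|/\|w'\|\in[\kappa/8,8\kappa]$, and set

$$f_1=(\hat w'\cos\psi,\ \hat w''\sin\psi),\qquad f_2=(-\hat w'\sin\psi,\ \hat w''\cos\psi).$$

These vectors are orthonormal, and $(w',\kappa w'')=\sigma f_1$ with $\sigma\ge\sqrt d/4$. Put

$$\beta=\frac{w_0}{\rho\sigma},\qquad\xi=\beta+f_1\cdot z,\qquad\zeta=f_2\cdot z.$$

Then $|\beta|\le1$ and $w\cdot\tilde x=\rho\sigma\xi$, so $y=\operatorname{sign}\xi$. The density of $|\xi|$ is at most $1$. The density of $\xi$ on $[-1,1]$ is at least $0.053$.

Every weight vector that we consider has the form $u=\sum_ia_iy_i\tilde x_i$ with $a_i\ge0$. For an additive rule, $a_i=\alpha_i/R_i$. Associate with this representation the sums

$$b=\sum a_iy_i,\quad v=\sum a_iy_iz_i,\quad S=\sum a_i,\quad\Xi=\sum a_i|\xi_i|,\quad Z=\sum a_i|\zeta_i|.$$

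Decompose $h=\rho^2\Lambda^2v$ as $h=sf_1+h^\perp$ with $h^\perp\perp f_1$, and let

$$q=b-\beta s,\qquad\nu=\|h^\perp\|,\qquad\omega=|q|+\nu.$$

For a fresh example, $u\cdot\tilde x=b+h\cdot z$. Therefore

$$m:=y\,u\cdot\tilde x=s|\xi|+yq+y\nu G, \tag{2}$$

where $G=h^\perp\cdot z/\nu$ is standard normal and independent of $\xi$. (If $\nu=0$, take $G=\zeta$.) Thus $s$ is the multiple of the target's score that $u$ contains, and $q$ is the error in its threshold.

Let $\varsigma\in\{-1,1\}$ satisfy $\varsigma q=|q|$. By (2),

$$y=-\varsigma\ \text{ and }\ \varsigma G\ge1\quad\Longrightarrow\quad m\le s|\xi|-\omega. \tag{3}$$

Finally, let $X=v\cdot f_1=\Xi-\beta b$ and $Y=v\cdot f_2$, so that $|Y|\le Z$. The matrix $\Lambda^2$ preserves the span of $f_1$ and $f_2$, and direct computation gives

$$s=\rho^2(AX-BY),\qquad h\cdot f_2=\rho^2(A'Y-BX), \tag{4}$$

where

$$\begin{aligned}
A&=\cos^2\psi+\kappa^2\sin^2\psi\le1,\\
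A'&=\sin^2\psi+\kappa^2\cos^2\psi\le65\kappa^2,\\
B&=(1-\kappa^2)\sin\psi\cos\psi\in[\kappa/17,\,8\kappa].
\end{aligned}$$

The next lemma says that an accurate vector is built mainly from examples with small $|\xi|$. Let $v'$ denote the first $d$ coordinates of $v$, and put $C_0=10^4$.

**Lemma 4** *If $\operatorname{er}(u)\le\epsilon$, then $u\ne0$, $\ \Xi\le C_0\kappa Z$, and $\|v'\|\le C_0\kappa Z$.*

**Proof:** For $t\le1$, the event that $y=-\varsigma$, $\varsigma G\ge1$ and $|\xi|\le t$ has probability at least $t/120$. By (3), the error is at least $1/120$ if $s\le0$, and at least $\min(1,\omega/s)/120$ if $s>0$. Hence $s>0$ and $\omega\le120\epsilon s\le\kappa s/34$.

Since $|h\cdot f_2|\le\omega$, equation (4) gives

$$\frac\kappa{17}|X|\le65\kappa^2Z+\frac\kappa{34}\bigl(|X|+8\kappa Z\bigr).$$

So $|X|\le2220\kappa Z$ and $s/\rho^2\le2228\kappa Z$. Now $|b|\le|q|+s\le2s$, and thus $\Xi\le|X|+2s\le C_0\kappa Z$. Also $\rho^2\|v'\|\le\|h\|\le s+\nu\le2s$, which gives the last claim. □

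We turn to a single step. A regular step function cannot favor large values of $|\zeta|$ by more than a constant factor. When the threshold error is large, it cannot concentrate on the target boundary either.

**Lemma 5** *There is $C_1\ge e$, depending only on $K$, with the following property. Fix $u$ and a $K$-regular $\phi$, and let $a=\phi(m/R)/R$ for a fresh example. Then:*

*(a) $\mathbf E[a\,e^{|\zeta|}]\le C_1\mathbf E[a]$.*

*(b) If $\lambda>0$, $M\ge1$, $M\lambda\le1$ and $|q|\ge2M\lambda s$, then $\mathbf E[a\,\mathbf 1[|\xi|\le\lambda]]\le(C_1/M)\,\mathbf E[a]$.*

**Proof:** Let $z^\perp$ be the component of $z$ orthogonal to $f_1$, and put

$$J=1+|G|+|\zeta|+\rho\|z^\perp\|.$$

This variable is independent of $\xi$. We have $6\rho\|z\|\le9+\rho^2\|z\|^2$ and

$$\mathbf E\,e^{\rho^2\|z\|^2}=(1-2\rho^2)^{-d}\le\frac1{1-r^2}.$$

Hölder's inequality therefore bounds $\mathbf E\,e^{2J}$ by an absolute constant. In particular $\mathbf E[J^{p+2}e^J]=O(1)$. We also have

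$$1\le R\le(2+|\xi|)J,\qquad m\ge s|\xi|-J\omega. \tag{5}$$

Define $F(t)=\phi(st-\omega)$ and $I=\int_0^1F(t)\,dt$.

We first bound $\mathbf E[a]$ from below. Choose an absolute constant $J_0$ with $\Pr(J>J_0)\le1/20$. The event $\{\varsigma G\ge1,\ J\le J_0\}$ has probability at least $1/10$ and is independent of $\xi$. Suppose it occurs, and also $y=-\varsigma$ and $|\xi|\le1$. Then $R\le3J_0$, and (3) and (1) give

$$a\ge\frac1R\,\phi\!\left(\frac{s|\xi|-\omega}R\right)\ge\frac{F(|\xi|)}{R(2R)^p}.$$

Integrating over $\xi$ yields

$$\mathbf E[a]=\Omega(I). \tag{6}$$

*Case $s\ge0$.* Here $F$ is nonincreasing. Put $t=\min(|\xi|,1)$. By (5), $|\xi|/R\ge t/(3J)$, so

$$\frac mR\ge J\left(\frac{st}{3J^2}-\omega\right),\qquad\text{and by (1),}\qquad a\le(2J)^pF\!\left(\frac t{3J^2}\right).$$

With $J$ fixed, the expectation of the last factor is at most

$$\int_0^1F\!\left(\frac t{3J^2}\right)dt+F\!\left(\frac1{3J^2}\right)\le2\int_0^1F\!\left(\frac t{3J^2}\right)dt\le6J^2I.$$

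Since $|\zeta|\le J$, we get $\mathbf E[ae^{|\zeta|}]=O(I)$. With (6), this proves (a).

For (b), the bound $a\le(2J)^pF(0)$ gives $\mathbf E[a\mathbf 1[|\xi|\le\lambda]]=O(\lambda F(0))$. For $t\le M\lambda$, the hypothesis implies $st\le\omega/2$, so $F(t)\ge\phi(-\omega/2)\ge F(0)/K$. Thus $I\ge M\lambda F(0)/K$, and (6) applies.

*Case $s<0$.* Here $F$ is nondecreasing. By (5), $m/R\ge-J(1+|\xi|)(|s|+\omega)$, and so

$$a\le\bigl(2J(1+|\xi|)\bigr)^pF(1).$$

Moreover $F(1)\le\phi(s-2\omega)\le KF(1/2)\le2KI$. It follows that $\mathbf E[ae^{|\zeta|}]=O(I)$ and $\mathbf E[a\mathbf 1[|\xi|\le\lambda]]=O(\lambda I)$. Both claims follow from (6) and $\lambda\le1/M$. □

We can now fix the remaining parameters:

$$M=4C_1,\qquad\Gamma=\ln C_1,\qquad\gamma=\frac1{28\Gamma},\qquad\lambda=\frac{C_0\kappa}\gamma,$$

$$N_0=\frac\gamma{16MC_0\lambda\kappa\rho^2},\qquad T=\left\lfloor\frac{N_0}{20\lambda}\right\rfloor.$$

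We take $\epsilon$ and $\delta$ small enough, in terms of $K$ only, that $2M\lambda\le1$, $\rho^2\le\gamma/2$, and $T\ge1$. Then

$$N_0=\Theta\!\left(\frac n{\epsilon^2\delta^2}\right),\qquad T=\Theta\!\left(\frac n{\epsilon^3\delta^2}\right).$$

Consider a run of a $K$-additive rule. A subscript $t$ on $b,v,s,q,S,\Xi,Z$ refers to $u_t$. Round $i$ is *close* if $|\xi_i|\le\lambda$, and *far* otherwise. It is *balanced* if $|q_{i-1}|<2M\lambda s_{i-1}$, and *unbalanced* otherwise. Let $N_t$ count the close rounds $i\le t$ with $a_i>0$. Each round is close with probability at most $\lambda$, so Markov's inequality gives

$$\Pr(N_T>N_0)\le1/20. \tag{7}$$

Say that the run is *$\Delta$-typical at time $t$* if $a_i\le\Delta$ for all $i\le t$, and

$$Z_t\le\Gamma S_t+\Delta,\qquad\sum_{\substack{i\le t\\ \text{unbalanced, close}}}a_i\ \le\sum_{\substack{i\le t\\ \text{unbalanced, far}}}a_i+\Delta. \tag{8}$$

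The steps of a rule have no bound known in advance, so the next lemma measures deviations against the largest step actually taken.

**Lemma 6** *(a) Let $\ell=\ln(100T)$ and $\alpha_t^*=\max_{i\le t}\alpha_i$. With probability at least $0.97$, the run is $6\ell\alpha_t^*$-typical at every time $t\le T$.*

*(b) With probability at least $0.98$, a run of the ordinary perceptron is $5$-typical at all times.*

**Proof:** Let $U_i=|\zeta_i|-\Gamma$. Let $V_i$ be $0$ in balanced rounds, $1$ in unbalanced close rounds, and $-1$ in unbalanced far rounds. The inequalities (8) say that $\sum_{i\le t}a_iU_i$ and $\sum_{i\le t}a_iV_i$ are at most $\Delta$.

For $\tau>0$ put $a_i^\tau=\min(\alpha_i,\tau)/R_i\le\tau$. Apply Lemma 5 to $\min(\phi_i,\tau)$, conditioning on everything before $x_i$ is drawn. Part (a) gives $\mathbf E[a_i^\tau(e^{U_i}-1)]\le0$. In an unbalanced round, part (b) gives

$$\mathbf E[a_i^\tau(e^{V_i}-1)]\le\left(\frac{e-e^{-1}}4-(1-e^{-1})\right)\mathbf E[a_i^\tau]\le0.$$

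In a balanced round the left side is zero.

By convexity, $e^{\theta x}\le1+\theta(e^x-1)$ for $\theta\in[0,1]$. Hence, for any $j$ and any $\tau>0$ determined by the end of round $j$, the process

$$\exp\Bigl(\frac1\tau\sum_{j<i\le t}a_i^\tau U_i\Bigr),\qquad t\ge j,$$

is a supermartingale. By Lemma 1(a), for any $\ell'>0$,

$$\Pr\Bigl(\exists t:\ \sum_{j<i\le t}a_i^\tau U_i>\tau\ell'\Bigr)\le e^{-\ell'}. \tag{9}$$

The same holds for $V$. Taking $j=0$, $\tau=1$ and $\ell'=5$ proves (b).

For (a), apply (9) with $\ell'=\ell$ to both $U$ and $V$, for each $j\le T$ with $\alpha_j>0$, using $\tau=2\alpha_j$. Require also that $|\zeta_j|\le\ell$ for all $j\le T$. The total failure probability is at most $3Te^{-\ell}=0.03$.

Let $j_1$ be the first round with a positive step, and let $j_{k+1}$ be the first round after $j_k$ whose step $\alpha$ exceeds $2\alpha_{j_k}$. Strictly between $j_k$ and $j_{k+1}$, truncation at $2\alpha_{j_k}$ changes nothing. Those rounds, up to time $t$, contribute at most $2\ell\alpha_{j_k}$ to either sum. Round $j_k$ itself contributes at most $\ell\alpha_{j_k}$. Since the $\alpha_{j_k}$ at least double, each sum is at most

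$$3\ell\sum_{k:\,j_k\le t}\alpha_{j_k}\le6\ell\alpha_t^*.\qquad\square$$

The last lemma is deterministic. It shows that a large step in a balanced round has to be repaid in unbalanced rounds.

**Lemma 7** *Suppose the run is $\Delta$-typical at time $t$, that $N_t\le N_0$, and that $\Xi_t\le C_0\kappa Z_t$. Then $Z_t\le14\Gamma\Delta$ and $S_t\le13\Delta$.*

**Proof:** Write $S,\Xi,Z$ for the values at time $t$. Let $S_{\rm far}$ and $S_{\rm unb}$ be the sums of the $a_i$, $i\le t$, over far rounds and over unbalanced rounds. Then

$$S_{\rm far}\le\Xi/\lambda\le\gamma Z,\qquad S_{\rm unb}\le2\gamma Z+\Delta, \tag{10}$$

where the second inequality uses (8).

Suppose round $i\le t$ is balanced. Then $s_{i-1}>0$ and $|b_{i-1}|\le|q_{i-1}|+s_{i-1}\le2s_{i-1}$. By (4), and because $\Xi_i$ and $Z_i$ are nondecreasing in $i$,

$$s_{i-1}\le\rho^2(\Xi+2s_{i-1}+8\kappa Z).$$

Hence $s_{i-1}\le4C_0\kappa\rho^2Z$, and

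$$|q_{i-1}|\le W:=8MC_0\lambda\kappa\rho^2Z.$$

Our choice of $N_0$ gives $2WN_t\le\gamma Z$.

In every round, $q_i-q_{i-1}=a_iy_i-\beta(s_i-s_{i-1})$. By (4), the last term has absolute value at most

$$\pi_i:=\rho^2a_i(|\xi_i|+1+|\zeta_i|).$$

Since $\Xi\le Z$ and $\rho^2\le\gamma/2$,

$$P:=\sum_{i\le t}\pi_i\le\rho^2(2Z+S)\le\gamma Z+S/2.$$

Consider the potential $\Phi_i=(|q_i|-W)_+$. In an unbalanced round, $\Phi_i-\Phi_{i-1}\ge-a_i-\pi_i$. In a balanced round, $\Phi_{i-1}=0$ and $|q_i|\ge a_i-\pi_i-W$, so

$$\Phi_i-\Phi_{i-1}\ge(a_i-2W)_+-\pi_i.$$

Let $j$ be the last balanced round up to time $t$. Then $\Phi_{j-1}=\Phi_0=0$. Summing over $i<j$ and using $a_j\le\Delta$, we get

$$\sum_{i\le t\text{ balanced}}(a_i-2W)_+\le S_{\rm unb}+P+\Delta.$$

This is also true if no round is balanced. It follows that the balanced close rounds contribute at most $2WN_t+S_{\rm unb}+P+\Delta$ to $S$.

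Every other round is far or unbalanced. By (10),

$$S\le S_{\rm far}+2S_{\rm unb}+2WN_t+P+\Delta\le7\gamma Z+3\Delta+S/2.$$

Thus $S\le14\gamma Z+6\Delta$. The first inequality of (8) now gives $Z\le Z/2+7\Gamma\Delta$. So $Z\le14\Gamma\Delta$, and then $S\le13\Delta$. □

We are ready for the main theorem.

**Theorem 8** *For each $K\ge2$ there are constants $c,C>0$ such that the following holds. Let $0<\epsilon,\delta\le c$ and $n\ge C\ln^3\frac1{\epsilon\delta}$. There is a distribution $D$ on the unit sphere in $\mathbb R^n$ such that, for every $K$-additive rule, with probability greater than $\delta$ over the uniformly random target and the run,*

$$\operatorname{er}(u_t)>\epsilon\qquad\text{for all }t\le\frac{cn}{\epsilon^3\delta^2}.$$

**Proof:** Use the distribution above, and fix a critical target. Since $\ell=O(\ln n+\ln\frac1{\epsilon\delta})$, a large enough $C$ ensures that $d\ge3\cdot10^5\,\ell^3$.

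Let $z_i'$ denote the first $d$ coordinates of $z_i$. By Lemma 1(b,c) and a union bound, with probability at least $0.99$ we have

$$\|z_j'\|^2\ge d/2,\qquad\|z_j\|^2\le4d,\qquad|z_i'\cdot z_j'|\le2\sqrt\ell\,\|z_j'\| \tag{11}$$

for all distinct $i,j\le T$. The second inequality implies $R_j\le2$. By (7) and Lemma 6(a), with probability at least $0.9$ we have (11), $N_T\le N_0$, and $6\ell\alpha_t^*$-typicality at every $t\le T$.

Assume these hold, and suppose that $\operatorname{er}(u_t)\le\epsilon$ for some $t\le T$. Then $u_t\neq0$, so $\alpha_t^*>0$. Lemmas 4 and 7, with $\Delta=6\ell\alpha_t^*$, give

$$S_t\le78\ell\alpha_t^*,\qquad\|v_t'\|\le C_0\kappa Z_t\le\gamma Z_t\le3\ell\alpha_t^*.$$

Choose $j\le t$ with $\alpha_j=\alpha_t^*$, and project $v_t'=\sum_{i\le t}a_iy_iz_i'$ onto the direction of $y_jz_j'$. By (11),

$$\|v_t'\|\ge a_j\sqrt{d/2}-2\sqrt\ell\,S_t\ge\alpha_t^*\left(\sqrt{d/8}-156\,\ell^{3/2}\right)>3\ell\alpha_t^*.$$

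This is a contradiction. So, for each critical target, all of $u_0,\dots,u_T$ have error above $\epsilon$ with probability at least $0.9$. By Lemma 3, the overall probability is at least $1.8\delta$. □

For the ordinary perceptron, the condition on the dimension is unnecessary. The bound also survives any averaging of the iterates, such as that of [7].

**Theorem 9** *There is a constant $c>0$ such that the following holds for all $n\ge3$ and $0<\epsilon,\delta\le c$. Run the ordinary perceptron on the distribution $D$ above, with a uniformly random target. Call $u_t$ early if $t\le cn/(\epsilon^3\delta^2)$, or if at most $cn/(\epsilon^2\delta^2)$ updates occur in the first $t$ rounds. With probability greater than $\delta$, every nonnegative linear combination of early vectors has error greater than $\epsilon$.*

**Proof:** Take $K=2$ and fix a critical target. The first round is an update, so $a_1=1/R_1$. We have $\Pr(|\xi_1|\le1/20)\le0.04$. Since $\mathbf E[R_1^2-1]\le r^2\le1/4$, we also have $\Pr(R_1>3)\le1/32$. Hence, with probability at least $0.92$, $\Xi_t\ge1/60$ for all $t\ge1$.

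By (7) and Lemma 6(b), with probability at least $0.85$ this holds, $N_T\le N_0$, and the run is $5$-typical at all times. Assume all three. The number $N_t$ is nondecreasing and is at most the number of updates. So, for small enough $c$, every early $u_t$ has $N_t\le N_0$.

Suppose an early $u_t$ with $t\ge1$ had $\Xi_t\le C_0\kappa Z_t$. Lemma 7 would give $Z_t\le70\Gamma$, and so $\Xi_t\le70\Gamma C_0\kappa<1/60$ for small enough $\epsilon$. This is impossible, and therefore

$$\Xi_t>C_0\kappa Z_t\qquad\text{for every early }u_t\text{ with }t\ge1.$$

Both sides are linear in the coefficients $a_i$. Every nonzero nonnegative combination of early vectors thus has a representation with $\Xi>C_0\kappa Z$, and by Lemma 4 its error exceeds $\epsilon$. The zero vector also has error above $\epsilon$. By Lemma 3, the overall probability is at least $1.7\delta$. □
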